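# Exact Local Minimizers of Monotone Obstacle-Type Bilevel Programs in Smoothed Polynomial Time by Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs whose lower level is a quadratic program with a Stieltjes matrix and bounds $y\ge w$. The upper-level objective is convex, and on each block of coupled lower-level variables it is either nondecreasing, or smooth and decreasing at a rate of at least $\gamma$. Finding a local minimizer of such a program is NP-hard. We show that if $w$ is randomly perturbed, then with probability $1-\eta$ an exact local minimizer of the given instance can be found with polynomially many convex subproblems. The bound is polynomial in the number of constraints, the problem constants, $1/\gamma$, $1/\eta$, and the inverse size of the perturbation. The method lifts the lower-level constraints and drives the lifting variables to zero along a time-reversed random walk. Without lifting, the same iteration can need $2^{\Omega(\sqrt k)}$ steps on perturbed instances with $k$ constraints. For separable lower levels and general smooth objectives, we obtain approximate B-stationary points with polynomially many subproblems. The technique also applies to local search problems with randomly perturbed linear costs and well-separated solutions.

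**Key words.** bilevel optimization, complementarity constraints, lifting, smoothed analysis, local search.

**AMS subject classifications.** 90C26, 90C33, 90C60, 68W40

## 1. Introduction

The subject of this paper is the bilevel program

$$
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & F(x,y)\\
\text{subject to} & \underset{y}{\text{minimize}}\quad \tfrac12y^TAy-b(x)^Ty\\
& \text{subject to}\quad y\ge w,
\end{array}\tag{1.1}
$$

where $X\subset\mathbb R^n$ is compact and convex, $y,w\in\mathbb R^k$, and $b$ is affine. The matrix $A$ is a Stieltjes matrix: it is symmetric positive definite with nonpositive off-diagonal entries. Diagonal matrices describe independent followers, and finite-difference Laplacians describe obstacle problems. We write $y(x,w)$ for the lower-level solution and set $\varphi(x,w):=F(x,y(x,w))$.

Problem (1.1) is equivalent to the mathematical program with complementarity constraints (MPCC)

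$$
\underset{x\in X,\ y}{\text{minimize}}\ \ F(x,y)\quad\text{subject to}\quad 0\le y-w\ \perp\ Ay-b(x)\ge0. \tag{1.2}
$$

The lower level satisfies the linear independence constraint qualification (LICQ) and the strong second-order condition. Hatz, Leyffer, Schlöder, and Bock [10] used an example with such a lower level to show that MPCC-LICQ can still fail. They restored it by turning the right-hand sides of the lower-level constraints into penalized upper-level variables, and they observed that this lifting saves iterations. We ask whether lifting can change the complexity of finding a local minimizer.

In the worst case this task is intractable. It is NP-hard to check [19] and to find [16] local minimizers of linear bilevel programs, and testing approximate stationarity of piecewise affine functions is hard as well [18]. Methods that reach B-stationary points solve combinatorial subproblems [13] or randomize the choice of a branch [11, 15]. Regularity holds for generic data [17], but a qualitative result of this kind does not bound the number of iterations. We therefore use smoothed analysis [20]: the data are arbitrary, $w$ is slightly perturbed at random, and the algorithm must solve the perturbed instance that it is given.

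Our main result, Theorem 2.1, concerns convex objectives that satisfy the monotonicity and smoothness conditions of Assumption 2.1. It shows that a lifted method finds an exact local minimizer with high probability after polynomially many convex subproblems. The bound contains no optimality tolerance, and MPCC-LICQ is not assumed. For diagonal $A$, the theorem covers every objective $g(x)+c^Ty$ with continuous convex $g$; then $\gamma$ is the smallest modulus of a negative entry of $c$. Without the perturbation the problem is NP-hard (Proposition 2.1). Without the lifting, the iteration can take $2^{\Omega(\sqrt k)}$ steps for every value of the perturbation (Proposition 2.2). To our knowledge, no smoothed polynomial bound was known for exact local minimizers of an NP-hard class of continuous bilevel programs.

The closest complexity results concern combinatorial problems. Approximate local optima can be found in polynomial time [14]. For global binary optimization, pseudopolynomial algorithms yield smoothed polynomial ones [2]. For exact local optima, the flip method for Max-Cut has polynomial smoothed complexity on complete graphs [1], and there are quasi-polynomial bounds for general graphs [5, 7]. Polynomial bounds for other problems hold under structural conditions [8], while the 3-flip method has superpolynomial smoothed complexity [12]. These works analyze local search with fixed data. In contrast, we move the data, and we need no union bound over sequences of moves.

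Several ingredients have predecessors. The unlifted iteration is a version of the difference-of-convex algorithm; see [15]. Adding vanishing noise to the data is the idea of the noising heuristic [4]. Random-walk perturbations are used in online learning to make changes of the best action rare [6]. Our contribution is to combine a martingale bound on the number of unsuccessful steps with a path that passes through the given instance at a random time.

Section 2 presents the hard examples, the lifting, and the main theorem. Section 3 treats general smooth objectives when $A$ is diagonal. Section 4 applies the lifting to general local search problems.

## 2. Lifting for Exact Local Minimizers

We first fix the model of perturbation and the class of problems. Norms are Euclidean unless marked otherwise, $u_+:=\max(u,0)$, and $\kappa$ is the spectral condition number of $A$. We count exact solves of subproblems, and ties between minimizers are broken measurably.

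**Definition 2.1.** *A random vector $w\in\mathbb R^k$ is $\delta$-smooth in a set $\mathcal W$ if*

1. *for every $\omega\in\mathbb R^k$, the laws of $w$ and $w+\omega$ have total variation distance at most $\|\omega\|/\delta$;*
2. *the closed ball of radius $2\delta$ about $w$ lies in $\mathcal W$ almost surely.*

For example, let $w$ be uniform on a cube of half-width $r$. A shift by $\omega$ changes its law by at most $\|\omega\|_1/(2r)$. Hence $w$ is $(r/\sqrt k)$-smooth in the concentric cube of half-width $3r$.

**Definition 2.2.** *A point $x\in X$ is $\varepsilon$-B-stationary if the directional derivative of $\varphi(\cdot,w)$ at $x$ in the direction $x'-x$ is at least $-\varepsilon\|x'-x\|$ for all $x'\in X$.*

Let $(\mathcal P,\mathcal N)$ be a partition of $\{1,\dots,k\}$ with $A_{\mathcal P\mathcal N}=0$. For a right-hand side $v$ and a set $I\subset\mathcal N$, define $y^I=y^I(x,v)$ by

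$$
y^I_{\mathcal P}=y_{\mathcal P}(x,v),\qquad y^I_I=v_I,\qquad (Ay^I-b(x))_{\mathcal N\setminus I}=0 .
$$

Thus $I$ is a guess of the active set within $\mathcal N$. Its slacks are

$$
r^I_i(x,v):=\begin{cases}y^I_i-v_i,& i\in\mathcal N\setminus I,\\ (Ay^I-b(x))_i/A_{ii},& i\in I.\end{cases}
$$

Both $y^I_{\mathcal N}$ and $r^I$ are affine in $(x,v)$. By the lower-level optimality conditions, $y^I=y(x,v)$ whenever $r^I\ge0$. In particular, this holds if $I=\{i\in\mathcal N: y_i(x,v)=v_i\}$.

**Assumption 2.1.** There is a compact box $Y$ that contains $y^I(x,v)$ for all $x\in X$, $v\in\mathcal W$, and $I\subset\mathcal N$. On $X\times Y$:

1. $F$ is continuous and convex, with values in an interval of length $\Delta>0$;
2. $F$ is nondecreasing in $y_i$ for $i\in\mathcal P$;
3. $\nabla_{y_{\mathcal N}}F$ exists and is $\Lambda$-Lipschitz in $y_{\mathcal N}$, and $\partial F/\partial y_i\le-\gamma<0$ for $i\in\mathcal N$.

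The first part of the next lemma is the classical comparison principle for Stieltjes matrices.

**Lemma 2.1.** *Let $I\subset\mathcal N$ and $i\in\mathcal N$.*

(a) *$y_i(x,v)-y^I_i(x,v)\ge(-r^I_i(x,v))_+$.*

(b) *$|\partial r^I_i/\partial v_i|\ge1/\kappa$, and $v\mapsto y^I_{\mathcal N}(x,v)$ is $\sqrt\kappa$-Lipschitz.*

*Proof.* Since $A_{\mathcal P\mathcal N}=0$, we may work within the block $\mathcal N$. Put $J:=\mathcal N\setminus I$, $y:=y(x,v)$, and $d:=y-y^I$. From $y\ge v$ and $Ay\ge b(x)$ we get $d_I\ge0$ and $(Ad)_J\ge0$. Therefore $A_{JJ}d_J\ge-A_{JI}d_I\ge0$. The inverse of a Stieltjes matrix is entrywise nonnegative, so $d\ge0$. For $i\in J$ we have $d_i\ge v_i-y_i^I=-r_i^I$. For $i\in I$ we have $A_{ii}d_i\ge(Ad)_i\ge-A_{ii}r_i^I$. This proves (a).

For $i\in J$, the derivative in (b) is $-1$. For $i\in I$, it is a diagonal entry of the Schur complement $A_{II}-A_{IJ}A_{JJ}^{-1}A_{JI}$ divided by $A_{ii}$, which is at least $1/\kappa$. Finally, a change $\omega$ of $v$ changes $y^I_{\mathcal N}$ by the minimizer $e$ of $e^TAe$ subject to $e_I=\omega_I$. Comparison with $(\omega_I,0)$ gives $\|e\|^2\le\kappa\|\omega\|^2$. □

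Our basic iteration is the following *alternating step* with right-hand side $v$. Given $x$, solve the lower-level problem and set

$$
I^+:=\{i\in\mathcal N:y_i(x,v)=v_i\},\qquad x^+\in\operatorname*{argmin}_{x'\in X}F\big(x',y^{I^+}(x',v)\big). \tag{2.1}
$$

The proof of Lemma 2.1(a) also applies to the block $\mathcal P$. It shows that each component of $y_{\mathcal P}(\cdot,v)$ is a maximum of affine functions, so the subproblem in (2.1) is convex. It also shows that $y_{\mathcal P}(x,v)$ is the least solution of $y_{\mathcal P}\ge v_{\mathcal P}$, $A_{\mathcal P\mathcal P}y_{\mathcal P}\ge b_{\mathcal P}(x)$. Hence the subproblem is a linear program if $F$ is linear and $X$ is a polytope.

### 2.1. Two Motivating Examples

The first example shows that the class is hard without a perturbation. It is a simple variant of known hardness arguments; compare [16, 18].

**Proposition 2.1.** *For $w=0$, it is NP-hard to find a local minimizer of (1.1), or an $\varepsilon$-B-stationary point with $\varepsilon<1/(2\sqrt n)$. This holds even if $A$ is the identity, $F$ is linear, and Assumption 2.1 holds with $\gamma=2$ and polynomially bounded $\Delta$.*

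*Proof.* Take a graph on $\{1,\dots,n-1\}$ with edge set $E$, and an integer $1\le q\le|E|$. Let $X:=\{x:0\le x_i\le x_n\le1\text{ for }i<n\}$. Introduce one follower $y_{ij}=(x_i-x_j)_+$ per edge, and put

$$
F:=(q-\tfrac12)x_n+\sum_{ij\in E}(x_i-x_j-2y_{ij}),\qquad\text{so that}\qquad \varphi=(q-\tfrac12)x_n-\sum_{ij\in E}|x_i-x_j| .
$$

The function $\varphi$ is positively homogeneous. If some cut has at least $q$ edges, its indicator vector gives a direction at $0$ with slope at most $-1/(2\sqrt n)$. Then $0$ is not $\varepsilon$-B-stationary.

Otherwise, $\varphi\ge x_n/2\ge\|x\|/(2\sqrt n)$ on $X$, because for fixed $x_n$ the convex sum is largest at a vertex of $[0,x_n]^{n-1}$. The direction $-x$ then shows that no $x\ne0$ is $\varepsilon$-B-stationary. Any such stationary point, and in particular any local minimizer, therefore decides the Max-Cut instance. □

The second example shows that a perturbation alone does not make (2.1) efficient.

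**Proposition 2.2.** *For every $m\ge1$ there is an instance of (1.1) with $n=k=O(m^2)$, $A$ the identity, $X=[0,1]^k$, and $F=c^Tx-\sum_iy_i$ that has the following property. For every $w\in[-1,1]^k$, none of the first $2^m$ iterates of (2.1), with $v=w$ and $x^0=0$, is a local minimizer. The coefficients have modulus $O(m^2)$ and $O(m)$ bits.*

*Proof.* The iteration will first measure part of $w$ by bisection and cancel it. It will then run a binary counter on a very small scale. Counters of this kind are classical for threshold networks; see [9].

Let $\mathcal N=\{1,\dots,k\}$ and $b(x)=Bx-\theta$. Put $\sigma^t_i=1$ if $b_i(x^t)>w_i$, and $\sigma_i^t=0$ otherwise. Then (2.1) reads

$$
x_j^{t+1}=1\ \text{ if }\ \sum_iB_{ij}\sigma_i^t>c_j,\qquad x_j^{t+1}=0\ \text{ if }\ \sum_iB_{ij}\sigma_i^t<c_j. \tag{2.2}
$$

Equality will never occur. We call the indices *units*, and we call $B_{ij}$ the weight from $i$ to $j$. Unit $j$ is *on* if $x_j=1$. Set

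$$
K=8m,\quad H=64m^2,\quad L=4m+4,\quad \mu_i=16^{\,i-m-1},\quad \rho=\frac{\mu_1}{16m}.
$$

There are $2m$ *counter units* $p_i,q_i$ for $i=1,\dots,m$. The two units of level $i$ have self-weight $\mu_i$, and their entries of $\theta$ are $0$.

The remaining units are *control units*. They have self-weight $H$, and their entries of $\theta$ are $H/2$. They consist of clocks $C_1,\dots,C_{2L+2}$ and of units $e_{jl},d_{jl}$ for every counter unit $j$ and $l=1,\dots,L$. The table lists the costs and all other nonzero weights.

| Unit | Entry of $c$ | Weights into the unit |
|---|---|---|
| $C_1$ | $-K/2$ | none |
| $C_{2l}$, $1\le l\le L$ | $K/2$ | $K$ from $C_{2l-1}$ |
| $C_{2l+1}$, $1\le l\le L$ | $K/2$ | $K$ from $C_{2l}$; $2^{-l}$ from each counter unit |
| $C_{2L+2}$ | $K/2$ | $K$ from $C_{2L+1}$; $-\mu_i/2$ from each $p_i$ and $q_i$ |
| $e_{jl}$ | $K+1/2$ | $K$ from $C_{2l-1}$; $-K$ from $C_{2l}$; $1$ from $j$ |
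| $d_{jl}$ | $K/2$ | $K$ from $e_{jl}$; $-1-2^{1-l}$ from $j$ |
| $p_i$ | $K+\rho(i-3/2)$ | $K$ from $C_{2L+2}$; $\rho$ from each of $q_1,\dots,q_{i-1}$; $-2\mu_i$ from $p_u$ and $2\mu_i$ from $q_u$ for $u>i$ |
| $q_i$ | $K+\rho/2$ | $K$ from $C_{2L+2}$; $\rho$ from $p_i$; $-2\mu_i$ from $p_u$ and $2\mu_i$ from $q_u$ for $u>i$ |

*Control units.* In the row of a control unit, the moduli of the off-diagonal entries sum to at most $(2m+1)K<H/2-1$. Hence $\sigma_i^t=x_i^t$ for these units. Their self-weight keeps them on once they are on.

The counter units contribute at most $m<K/2$ in modulus to the input of a clock. Thus $C_u$ is on exactly for $t\ge u$. Consequently $e_{jl}$ turns on at time $2l$ if $\sigma_j^{2l-1}=1$, and never otherwise. The unit $d_{jl}$ follows $e_{jl}$ one step later. Without the weight from $C_{2L+2}$, the input of a counter unit is below its cost. All counter units are therefore off for $t\le2L+2$.

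*Bisection.* For a counter unit $j$, put $z_l:=b_j(x^{2l+1})-w_j$. Then $z_0=-w_j$, and for $1\le l\le L$ the table gives

$$
z_l=\begin{cases}z_{l-1}-2^{-l},&z_{l-1}>0,\\ z_{l-1}+2^{-l},&z_{l-1}\le0.\end{cases}
$$

By induction $|z_l|\le2^{-l}$, so $|z_L|\le\mu_1/16$. The control units do not change after time $2L+2$. For $t\ge2L+2$ and $j$ of level $i$, we obtain

$$
\Big|b_j(x^t)-w_j-\mu_i\big(x_j^t-\tfrac12\big)\Big|\le|z_L|+m\rho+4\sum_{u<i}\mu_u\le\Big(\frac18+\frac4{15}\Big)\mu_i<\frac{\mu_i}2 .
$$

From then on, $\sigma^t=x^t$ for all units.

*Counting.* Rule (2.2) now has the following effect on level $i$. Suppose first that $p_u$ and $q_u$ agree for every $u>i$. Then units that are on stay on, $p_i$ turns on exactly when $q_1,\dots,q_{i-1}$ are on, and $q_i$ turns on exactly when $p_i$ is on. If instead one higher level has $p_u$ on and $q_u$ off, and the other higher levels agree, then both units of level $i$ are off at the next step.

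Suppose that $p_i$ and $q_i$ both equal the $i$th binary digit of an integer $Z<2^m-1$ for all $i$, and let $u$ be the position of its lowest zero digit. The next step turns on $p_u$ and changes nothing else. The step after that turns on $q_u$ and clears the lower levels, so the counter represents $Z+1$. The iterate thus changes at each of the first $2L+2^{m+1}$ steps.

At each of these steps, the affine objective in (2.1) majorizes $\varphi(\cdot,w)$, agrees with it at $x^t$, and is strictly smaller at $x^{t+1}$. Hence $x^t$ is not a local minimizer. □

### 2.2. Driving the Lifting to Zero

As in [10], we lift the lower-level constraints componentwise, replacing $y\ge w$ by $y\ge w+\omega$. We do not penalize $\omega$. Instead, we prescribe a random path along which it reaches zero. We state the construction abstractly because it is used again in Section 4.

Let $\mathcal S$ be a set of states, and let $M:\mathcal S\times\mathcal W\to\mathcal S$ describe one step of a method. Put $M(s,v):=s$ for $v\notin\mathcal W$. Fix a set of *lifted coordinates*. Let $\xi$ have independent uniform signs in these coordinates and zeros elsewhere. For $u\in\mathbb R^k$ and any lifted coordinate $i$, symmetry and Jensen's inequality give

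$$
\mathbb E\,(u^T\xi)_+=\tfrac12\mathbb E\,|u^T\xi|\ge\tfrac12|u_i|. \tag{2.3}
$$

Given $\alpha,\Delta>0$, $\beta\ge0$, and $\eta\in(0,1)$, set

$$
\tau:=\frac{\eta\delta}{4\sqrt k},\qquad T:=\left\lceil\Big(\frac{2(\Delta+\beta\tau^2)}{\alpha\eta\tau}\Big)^2\right\rceil,\qquad h:=\frac\tau{\sqrt T}. \tag{2.4}
$$

**Algorithm 2.1.** The input is $w$ and a state $s_{-1}$ that does not depend on $w$.

1. Draw $\nu$ uniformly from $\{0,\dots,T-1\}$, and draw independent copies $\xi_1,\dots,\xi_T$ of $\xi$.
2. For $t=0,\dots,\nu$, set $\omega_t:=-h(\xi_{t+1}+\dots+\xi_\nu)$ and $s_t:=M(s_{t-1},w+\omega_t)$.
3. Return $s_\nu$.

Since $\omega_\nu=0$, the last step uses the given data.

In the next lemma, $\mathcal G$ is the set of states that are acceptable for a right-hand side. Each step from an unacceptable state lowers an energy by order $h$ in expectation. Over $T$ steps this would add up to order $\tau\sqrt T$, although the path typically moves only a distance $\tau\sqrt k$.

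**Lemma 2.2.** *Let $w$ be $\delta$-smooth in $\mathcal W$, and let $\mathcal G\subset\mathcal S\times\mathcal W$. Let $\mathcal E:\mathcal S\times\mathcal W\to\mathbb R$ take values in an interval of length $\Delta$. Suppose that*

$$
\mathbb E\,\mathcal E\big(M(s,v+h\xi),v+h\xi\big)\le\mathcal E(s,v)+\beta h^2-\alpha h\,\mathbf 1[(s,v)\notin\mathcal G] \tag{2.5}
$$

*whenever $v$ and all values of $v+h\xi$ lie in $\mathcal W$. Then $(s_\nu,w)\in\mathcal G$ with probability at least $1-\eta$, and*

$$
\mathbb E\,\mathcal E(s_\nu,w)\le\mathbb E\,\mathcal E(M(s_{-1},w),w)+\beta\tau^2+\eta\Delta. \tag{2.6}
$$

*Proof.* Extend $\mathcal E$ outside $\mathcal W$ by a constant in its range, and put $S_t:=\xi_1+\dots+\xi_t$. The *forward run* from a point $v_0$ is given by

$$
v_t:=v_0+hS_t,\qquad \tilde s_t:=M(\tilde s_{t-1},v_t),\qquad \tilde s_{-1}:=s_{-1}.
$$

Algorithm 2.1 is the forward run from $v_0=w-hS_\nu$, stopped at time $\nu$. We compare it with the forward run from $v_0=w$. Condition on $\nu$ and on all $\xi_t$, and apply Definition 2.1. The laws of $(s_\nu,w)$ and $(\tilde s_\nu,v_\nu)$ then have total variation distance at most

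$$
\mathbb E\|hS_\nu\|/\delta\le h\sqrt{kT}/\delta=\eta/4. \tag{2.7}
$$

It remains to analyze the run from $v_0=w$. In this run, $\xi_{t+1}$ is independent of the history up to time $t$, and $\nu$ is independent of the whole run. Let $\vartheta$ be the first time at which $\|hS_t\|>\delta$, with $\vartheta=\infty$ if there is none. Doob's maximal inequality gives

$$
\mathbb P(\vartheta\le T)\le\mathbb E\|hS_T\|/\delta\le\eta/4. \tag{2.8}
$$

Since $h\sqrt k\le\delta$, inequality (2.5) applies at every time $t<\vartheta$. Write $\mathcal E_t:=\mathcal E(\tilde s_t,v_t)$. Summation yields, for $0\le u\le T$,

$$
\mathbb E\,\mathcal E_{\min(u,\vartheta)}\le\mathbb E\,\mathcal E_0+\beta\tau^2-\alpha h\sum_{t<u}\mathbb P\big(t<\vartheta,\ (\tilde s_t,v_t)\notin\mathcal G\big). \tag{2.9}
$$

Taking $u=T$ and dividing by $\alpha hT=\alpha\tau\sqrt T$, we find

$$
\mathbb P\big(\nu<\vartheta,\ (\tilde s_\nu,v_\nu)\notin\mathcal G\big)\le\frac{\Delta+\beta\tau^2}{\alpha\tau\sqrt T}\le\frac\eta2 .
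$$

Together with (2.7) and (2.8), this proves the first claim.

Averaging (2.9) over $u=\nu$ gives $\mathbb E\,\mathcal E_{\min(\nu,\vartheta)}\le\mathbb E\,\mathcal E_0+\beta\tau^2$. By (2.8), replacing $\min(\nu,\vartheta)$ with $\nu$ costs at most $\eta\Delta/4$. By (2.7), passing to Algorithm 2.1 costs at most the same amount. This proves (2.6). □

### 2.3. Lifting Bilevel Programs

We apply Algorithm 2.1 to states $s=(x,I)$ with $x\in X$ and $I\subset\mathcal N$. The map $M$ is the alternating step (2.1), the lifted coordinates are $\mathcal N$, and

$$
\alpha:=\frac{\gamma}{4\kappa},\qquad\beta:=\frac{\Lambda\kappa k}{2}.
$$

**Theorem 2.1.** *Let Assumption 2.1 hold, let $w$ be $\delta$-smooth in $\mathcal W$, and fix $x^0\in X$ and $\eta\in(0,1)$. Started at $(x^0,\emptyset)$, Algorithm 2.1 takes at most*

$$
T\le\left\lceil\frac{1024\,\kappa^2k\,(\Delta+\Lambda\kappa\delta^2)^2}{\gamma^2\delta^2\eta^4}\right\rceil
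$$

*steps, each consisting of one lower-level solve and one convex program. With probability at least $1-\eta$ over $w$ and the choices of the algorithm, the output $(x,I)$ satisfies*

$$
r^I_i(x,w)>\frac h{4\kappa}\qquad\text{for all }i\in\mathcal N. \tag{2.10}
$$

*Whenever (2.10) holds, $(x,y(x,w))$ is a local minimizer of (1.1). Moreover,*

$$
\mathbb E\,\varphi(x,w)\le\mathbb E\,\varphi(x^0,w)+\eta(\Delta+\Lambda\kappa\delta^2). \tag{2.11}
$$

*Proof.* The bound on $T$ follows from (2.4), since $\beta\tau^2=\Lambda\kappa\eta^2\delta^2/32$. Define

$$
\mathcal E((x,I),v):=F(x,y^I(x,v)),
$$

and let $\mathcal G$ consist of the pairs $((x,I),v)$ with $r^I_i(x,v)>h/(4\kappa)$ for all $i\in\mathcal N$. We verify (2.5).

Put $v':=v+h\xi$, and let $(x^+,I^+)$ result from step (2.1) with right-hand side $v'$. The old point $x$ is feasible for the subproblem, and $y^{I^+}(x,v')=y(x,v')$. Lemma 2.1(a) and Assumption 2.1 therefore give

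$$
\mathcal E((x^+,I^+),v')\le\varphi(x,v')\le F(x,y^I(x,v'))-\gamma\sum_{i\in\mathcal N}\big(-r^I_i(x,v')\big)_+. \tag{2.12}
$$

The difference $y^I(x,v')-y^I(x,v)$ vanishes on $\mathcal P$ and is linear in $\xi$. It has mean zero, and by Lemma 2.1(b) its squared norm is at most $\kappa kh^2$. Hence

$$
\mathbb E\,F(x,y^I(x,v'))\le F(x,y^I(x,v))+\beta h^2. \tag{2.13}
$$

Suppose that $r^I_i(x,v)\le h/(4\kappa)$ for some $i\in\mathcal N$. By Lemma 2.1(b), we have $r^I_i(x,v')=r^I_i(x,v)+hu^T\xi$ with $|u_i|\ge1/\kappa$. Inequality (2.3) yields

$$
\mathbb E\big(-r^I_i(x,v')\big)_+\ge h\,\mathbb E(-u^T\xi)_+-\frac h{4\kappa}\ge\frac h{4\kappa}. \tag{2.14}
$$

Inequalities (2.12)–(2.14) prove (2.5). Lemma 2.2 now gives (2.10) with probability at least $1-\eta$.

The last step uses the right-hand side $w$, so $x$ minimizes $F(\cdot,y^I(\cdot,w))$ over $X$. If (2.10) holds, then $r^I(x',w)>0$ for all $x'$ near $x$. For such $x'$ we have $y(x',w)=y^I(x',w)$. Thus $x$ is a local minimizer of $\varphi(\cdot,w)$ on $X$.

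Finally, Lemma 2.1(a) gives $\varphi(x,w)\le\mathcal E((x,I),w)$, and the first inequality in (2.12) gives $\mathcal E(M(s_{-1},w),w)\le\varphi(x^0,w)$. Therefore (2.11) follows from (2.6). □

**Remark 2.1.** Condition (2.10) is easy to check. We may therefore run the algorithm with $\eta=1/2,1/4,\dots$ until it holds. This procedure terminates almost surely and never returns a wrong answer. With probability at least $1-\eta$, its total number of steps is within a constant factor of the bound in Theorem 2.1, up to an additive $O(\log(2/\eta))$.

### 2.4. Lifting the Second Example

Consider the instance of Proposition 2.2 with $w$ uniform on $[-1,1]^k$. We can take $\delta=1/\sqrt k$, $\mathcal W=[-3,3]^k$, and $Y=[-H,H]^k$. Then $\kappa=\gamma=1$, $\Lambda=0$, and $\Delta=O(k^2)$.

The unlifted iteration needs $2^{\Omega(\sqrt k)}$ steps for every $w$. From the same starting point, the lifted iteration finds a local minimizer of the same instance in $O(k^6/\eta^4)$ steps with probability at least $1-\eta$.

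## 3. Lifting with General Upper-Level Objectives

If $A$ is diagonal, we can drop convexity, monotonicity, and the constant $\gamma$, at the price of a stationarity tolerance. After replacing $b$ by $A^{-1}b$, we may assume that $A$ is the identity, so that $y(x,v)=\max(b(x),v)$.

**Theorem 3.1.** *Let $A$ be the identity, let $b$ be $\ell$-Lipschitz with $\ell\ge1$, and let $w$ be $\delta$-smooth in $\mathcal W$. Let $Y$ be a compact box containing $b(X)$ and $\mathcal W$, and let $X\times Y$ have diameter $D$. Suppose that $\nabla F$ is bounded by $\Gamma\ge1$ and is $\Gamma$-Lipschitz on $X\times Y$. Then for $\varepsilon,\eta\in(0,1)$, an $\varepsilon$-B-stationary point of (1.1) can be found with probability at least $1-\eta$. The number of convex subproblems and gradient evaluations is polynomial in $k$, $\ell$, $\Gamma$, $D$, $1/\delta$, $1/\varepsilon$, and $1/\eta$.*

*Proof.* Define

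$$
\rho:=5\Gamma\ell^2,\quad\Delta':=\Gamma D+\rho D^2,\quad C:=D+2\Gamma+\Delta',\quad\varepsilon':=\frac\varepsilon{18\Gamma\ell^2},
$$

$$
R:=\left\lceil\frac{8\Gamma D}{\eta\varepsilon'^2}\right\rceil,\qquad\zeta:=\min\Big\{\varepsilon',\ \frac\eta4,\ \frac{\eta\varepsilon'^2}{8C},\ \frac{\eta\delta}{4R}\Big\}.
$$

We first describe a forward run. Let $u_1,\dots,u_R$ be independent and uniform on the cube of half-width $\zeta/\sqrt k$ about $0$. Set $v_0:=w$ and $v_j:=v_{j-1}+u_j$. Fix $x_0\in X$, and write $p_j:=(x_j,y(x_j,v_j))$.

In round $j$, obtain $g_j$ from $\nabla F(p_{j-1})$ by setting to zero all $y$-components that lie in $(-\zeta/\sqrt k,0)$. Define the model

$$
F_j(x,y):=F(p_{j-1})+g_j^T\big((x,y)-p_{j-1}\big)+\rho\|x-x_{j-1}\|^2 .
$$

It satisfies Assumption 2.1 with $\gamma=\zeta/\sqrt k$, $\Lambda=0$, and $\Delta=\Delta'$, where $\mathcal N$ indexes the negative $y$-components of $g_j$. Conditional on the earlier rounds, the model is fixed and $v_j$ is $(\zeta/k)$-smooth in $\mathcal W$. Let $x_j$ be the output of Theorem 2.1 for $F_j$ and $v_j$, with starting point $x_{j-1}$ and failure probability $\zeta$.

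Put $d_j:=\|x_j-x_{j-1}\|$. We have $\|p_j-p_{j-1}\|\le2\ell d_j+\zeta$ and $\|g_j-\nabla F(p_{j-1})\|\le\zeta$. Taylor's inequality gives

$$
F(p_j)\le F_j(p_j)-\rho d_j^2+\zeta D+4\Gamma\ell^2d_j^2+\Gamma\zeta^2\le F_j(p_j)-d_j^2+(D+\Gamma)\zeta .
$$

By (2.11), the conditional expectation of $F_j(p_j)$ is at most $F(p_{j-1})+\Gamma\zeta+\zeta\Delta'$. Summing over $j$, we obtain

$$
\frac1R\sum_{j=1}^R\mathbb E\,d_j^2\le\frac{\Gamma D}R+C\zeta\le\frac{\eta\varepsilon'^2}4 .
$$

Let $\nu$ be uniform on $\{1,\dots,R\}$ and independent of the run. With probability at least $1-\eta/2$, we have $d_\nu\le\varepsilon'$, and $x_\nu$ is a local minimizer of $F_\nu(\cdot,y(\cdot,v_\nu))$.

Assume that this event occurs. Take $e\in X-x_\nu$, and let $p'$ be the directional derivative of $x\mapsto(x,y(x,v_\nu))$ at $x_\nu$ along $e$. Then $\|p'\|\le2\ell\|e\|$, and local optimality gives $g_\nu^Tp'\ge-2\rho\varepsilon'\|e\|$. Since

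$$
\|\nabla F(p_\nu)-g_\nu\|\le\zeta+\Gamma(2\ell\varepsilon'+\zeta)\le4\Gamma\ell\varepsilon',
$$

we conclude that $\nabla F(p_\nu)^Tp'\ge-18\Gamma\ell^2\varepsilon'\|e\|=-\varepsilon\|e\|$. Thus $x_\nu$ is $\varepsilon$-B-stationary for $v_\nu$.

The actual algorithm draws $\nu$ and the $u_j$ first. It performs $\nu$ rounds from $v_0=w-u_1-\dots-u_\nu$, so that $v_\nu=w$. As in (2.7), this changes the probability of success by at most $R\zeta/\delta\le\eta/4$. Both $R$ and $1/\zeta$ are polynomially bounded, and hence so is the total number of steps. □

## 4. Lifting General Local Search Problems

Lemma 2.2 also applies when the random vector is a cost vector. Consider a finite set of solutions with costs

$$
c(s,v):=c_0(s)+v^Ta(s),\qquad a(s)\in\mathbb R^k .
$$

An *improvement oracle* receives $(s,v)$. It returns $s$ if $s$ is locally optimal for $v$, and otherwise returns a strictly cheaper solution. The notion of local optimality is arbitrary, and the oracle need not find the best improvement.

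**Theorem 4.1.** *Let $w$ be $\delta$-smooth in $\mathcal W$, and let the costs for $v\in\mathcal W$ lie in an interval of length $\Delta$. Suppose that $\|a(s)-a(s')\|_\infty\ge\gamma>0$ whenever the oracle can move from $s$ to $s'\ne s$. Then, from any fixed initial solution and for any $\eta\in(0,1)$, an exact local optimum for $w$ can be found with probability at least $1-\eta$ by at most*

$$
\left\lceil\frac{256\,k\Delta^2}{\gamma^2\delta^2\eta^4}\right\rceil
$$

*oracle calls.*

*Proof.* We lift all coordinates. A state is a pair $(s,s')$ in which $s'$ equals $s$ or is a possible oracle output at $s$. Given $v$, the map $M$ selects the cheaper member $s^+$ of the pair. It returns $s^+$ together with the oracle output at $(s^+,v)$. A move is thus proposed with one cost vector and accepted or rejected with the next.

Let $\mathcal E((s,s'),v):=c(s,v)$, and define $\mathcal G$ by the condition $c(s',v)\ge c(s,v)$. With $v'=v+h\xi$, the new energy is

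$$
c(s,v')-\big(c(s,v')-c(s',v')\big)_+ .
$$

The first term has mean $c(s,v)$. Outside $\mathcal G$, the subtracted term is at least $h\big((a(s)-a(s'))^T\xi\big)_+$, whose mean is at least $\gamma h/2$ by (2.3). Hence (2.5) holds with $\alpha=\gamma/2$ and $\beta=0$.

In the final state, $s'$ is the oracle output at $(s,w)$. Membership in $\mathcal G$ therefore means that $s$ is locally optimal for $w$. Lemma 2.2 and (2.4) complete the proof. □

Consider first a linear program with complementarity constraints between nonnegative variables, over a polytope with integral vertices. The coupling may be arbitrary, and the feasible set is a union of faces. If a feasible vertex is not a local minimizer, one linearized complementarity subproblem and one branch linear program produce a cheaper feasible vertex, as in [13]. Given a feasible vertex and a $\delta$-smooth cost vector, Theorem 4.1 applies with $\gamma=1$. It bounds the number of these subproblems, although each one may still be hard.

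As a second example, take Max-Cut on any graph with $k$ edges. Let the weights lie in $[-1,1]$, and perturb them independently and uniformly in $[-r,r]$ with $r\le1$. Then $\gamma=1$, $\delta=r/\sqrt k$, and $\Delta=O(k)$. With probability at least $1-\eta$, a locally maximal cut is found with $O(k^4/(r^2\eta^4))$ neighborhood searches. This holds for the flip neighborhood and for every larger one.

This statement concerns the lifted method and perturbations that satisfy Definition 2.1. It does not bound the plain flip method, which [1, 5, 7] analyze for arbitrary bounded densities.

## 5. Conclusion

Lifting can reduce the number of iterations for a bilevel program from $2^{\Omega(\sqrt k)}$ to a polynomial. Under Assumption 2.1, a random walk in the lifting variables finds exact local minimizers of randomly perturbed instances with polynomially many convex subproblems, although the unperturbed problem is NP-hard.

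We have not proved such a bound for all lower levels that satisfy LICQ and the strong second-order condition. The proof needs (2.13), which says that moving the lifting variables raises the energy only to second order on average. When a block of coupled variables enters the objective with both signs, the same move can cross convex kinks and raise the energy to first order. Whether a polynomial bound holds in that case remains open.
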